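# A short proof of the pointwise expansion of a prevalence estimator from group testing data with aggregated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Zhou (2015) proposed a kernel estimator of conditional prevalence for data in which both the disease status and the covariate are pooled. Their main theorem expands its error at a fixed point, under ordinary smoothness assumptions. We give a short, self-contained proof for the estimator built from continuous roots of empirical Fourier transforms. One elementary moment inequality identifies the root and bounds its nonlinear terms together, under a weaker bandwidth condition than the original one. The original statement omits a deterministic term of smaller order than the bias. We prove the expansion with this term included. We show that the original form holds exactly when the term is negligible at the stochastic rate, and give an example where it is not.

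**Keywords:** asymptotic variance, convolution root, empirical characteristic function, kernel estimator, ordinary smoothness, pooled data.

## 1 Introduction

Screening a population is often cheaper when specimens are tested in pools, an idea due to Dorfman (1943). If a covariate $X$ is recorded for each individual, the conditional prevalence $p(x)=P(Y=1|X=x)$ can be estimated nonparametrically as in Delaigle and Meister (2011). If only the total of the covariate in each pool is recorded, a convolution power has to be inverted, which leads to roots of empirical Fourier transforms.

Linton and Whang (2002) studied pointwise properties of estimators of this type, with a construction suited to real characteristic functions. Meister (2007) obtained optimal rates for density estimation and proposed a construction for asymmetric densities. Duval and Kappus (2016) gave a closed form based on the continuous, or distinguished, root and bounded its integrated risk. Delaigle and Zhou (2015), henceforth DZ, estimated $p$ through a ratio of two root estimators. Their main result, Theorem 5.1, gives its pointwise bias and variance in the ordinary smooth case.

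The difficulty in that theorem is to show that the root can be replaced by its linear approximation. One can bound the quadratic remainder by its modulus, as van Es et al. (2007) did for the logarithm in decompounding, but here this loses part of the range of bandwidths (see Remark 3.1). DZ split the error of each root into five terms, with separate arguments for the quadratic term, the cubic remainder and the frequencies where the expansion fails. These arguments and the variance calculation are carried out in a supplemental file. That file was not available to us, so our comparisons refer to their main text and its appendix.

We replace the separate arguments by one inequality. If $\Delta$ is the error of the empirical Fourier transform computed from $n$ groups, then, for a constant $D$ and all $1\le k\le n$,

$$
\big|E\{\Delta(s)^k\,\overline{\Delta(t)}^{\,k}\}\big|\le (Dk/n)^k(1+|s-t|)^{-2}. \tag{1.1}
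$$

The proof is a count of indices. The case $s=t$ shows that the root equals a binomial series with high probability, and the decay in $|s-t|$ shows that the integrated terms of the series decrease geometrically. The variance then follows from one application of dominated convergence.

The ingredients are classical. The count is the one used for even moments in the Khintchine and Marcinkiewicz–Zygmund inequalities, and we integrate (1.1) as in Schur's test. We identify the root by uniform control on a grid, as do Duval and Kappus (2016). The linear term and the bias and variance formulae are those of DZ. Our contribution is the use of (1.1) to treat all orders at once, and a correction to the centring of the expansion.

Section 2 defines the estimator. Section 3 states the theorem and explains the correction. The proof is in Section A and uses no result from the papers above.

## 2 Model, data and estimator

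### 2.1 Model and data

Fix a group size $\nu\ge2$. Let $(X_{ij},Y_{ij})$, for $1\le i\le\nu$ and $1\le j\le n$, be independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X$ has density $f_X$. The observations from group $j$ are

$$
S_j=\sum_{i=1}^\nu X_{ij},\qquad Z_j^*=\prod_{i=1}^\nu(1-Y_{ij}).
$$

Put $q=1-p$ and $m=qf_X$. We write $\phi_f(t)=\int e^{\mathrm{i}ty}f(y)\,dy$, abbreviate $\phi_{f_X}$ to $\phi_X$, and denote a $\nu$-fold convolution by $f^{*\nu}$.

To treat $f_X$ and $m$ together, we use a label $g\in\{X,m\}$ and the weights $W_{X,j}=1$ and $W_{m,j}=Z_j^*$. Independence within a group gives

$$
\psi_g(t):=E(W_{g,j}e^{\mathrm{i}tS_j})=\phi_g(t)^\nu .
$$

The empirical version of $\psi_g$ and its error are

$$
\hat\psi_g(t)=\frac1n\sum_{j=1}^nW_{g,j}e^{\mathrm{i}tS_j},\qquad \Delta_g=\hat\psi_g-\psi_g .
$$

### 2.2 Nadaraya-Watson type estimator

Let $h=h_n>0$ be a bandwidth, let $K$ be a kernel with $\phi_K$ supported in $[-c_K,c_K]$, and put $\mathcal B_n=[-c_K/h,c_K/h]$. If $|\hat\psi_g|\ge n^{-1/2}$ throughout $\mathcal B_n$, let $\hat\phi_g$ be the unique continuous function on $\mathcal B_n$ with $\hat\phi_g^{\,\nu}=\hat\psi_g$ and $\hat\phi_g(0)>0$. Otherwise, $\hat\phi_g$ may be defined by any rule. Following DZ, set

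$$
\hat f_X(x)=\frac1{2\pi}\int e^{-\mathrm{i}tx}\phi_K(ht)\hat\phi_X(t)\,dt,\qquad
\hat m(x)=\frac1{2\pi}\int e^{-\mathrm{i}tx}\phi_K(ht)\hat\phi_m(t)\,dt,
$$

and $\hat p(x)=1-\hat m(x)/\hat f_X(x)$.

**Remark 2.1.** (Choice of the root). DZ select the root by a variant of Meister's (2007) algorithm, specified in their supplemental file, and we have not checked its details. Our proof uses the definition of $\hat\phi_g$ only through (A.4), the formula whose Taylor expansion they use in their Section A.1. The proof also tolerates a numerical error in $\hat\phi_g$ that is $O_P(n^{-1/2})$ uniformly on $\mathcal B_n$. Such an error changes $\hat f_X(x)$ and $\hat m(x)$ by $O_P(n^{-1/2}h^{-1})$, which is negligible at the rate $r_n$ defined below.

## 3 Theoretical properties

### 3.1 Smoothness conditions

We use the following conditions.

**(Co1)** For some $\beta,\kappa>1$, the functions $(1+|t|)^\beta|\phi_X(t)|$ and $(1+|t|)^\kappa|\phi_m(t)|$ are bounded above and away from zero on $\mathbb R$. The derivatives $\phi_X'$ and $\phi_m'$ exist on $\mathbb R$, and $|t|^{\beta+1}|\phi_X'(t)|$ and $|t|^{\kappa+1}|\phi_m'(t)|$ are bounded.

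**(Co2)** $K$ is the inverse Fourier transform of a real, even, bounded function $\phi_K$ supported in $[-c_K,c_K]$. This function is continuous almost everywhere and at $0$, and $\phi_K(0)=1$.

Condition (Co1) is that of DZ. Condition (Co2) is weaker than theirs, which requires a bounded derivative of $\phi_K$. Since $\phi_X$ and $\phi_m$ are integrable, $f_X$ and $m$ have bounded continuous versions. We work with these, and take $q=m/f_X$ wherever $f_X>0$.

### 3.2 Asymptotic properties of the nonparametric estimator

Let $\gamma=\max(\beta,\kappa)$ and $r_n=n^{-1/2}h^{-(\nu-1)\gamma-1/2}$. The point $x$ is fixed, and we omit it from the notation for biases and variances. For $g\in\{X,m\}$, put

$$
B_{K,g}=\frac1{2\pi}\int e^{-\mathrm{i}tx}\{\phi_K(ht)-1\}\phi_g(t)\,dt,\qquad
V_{K,g}=\frac1{2\pi}\int\frac{|\phi_K(t)|^2}{|\phi_g(t/h)|^{2(\nu-1)}}\,dt .
$$

The bias and variance expressions of DZ are

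$$
B_p=\frac{q(x)B_{K,X}-B_{K,m}}{f_X(x)},\qquad
V_{p,1}=\frac{m^{*\nu}(x)V_{K,m}+q^2(x)f_X^{*\nu}(x)V_{K,X}}{nh\,\nu^2f_X^2(x)},
$$

$$
V_{p,2}=-\frac{q(x)m^{*\nu}(x)}{nh\,\pi\nu^2f_X^2(x)}\int\frac{|\phi_K(t)|^2}{\{\phi_X(t/h)\phi_m(-t/h)\}^{\nu-1}}\,dt .
$$

**Theorem 3.1.** Suppose that (Co1) and (Co2) hold, that $f_X(x)>0$, and that

$$
h\to0,\qquad nh^{2\nu\gamma}/\log n\to\infty . \tag{3.1}
$$

(i) There is a random variable $T_p$ with mean $B_p$ and variance $V_{p,1}+V_{p,2}$ such that the estimator of Section 2.2 satisfies

$$
\hat p(x)-p(x)=T_p-d_n+o_P(r_n),\qquad d_n=\frac{B_pB_{K,X}}{f_X(x)+B_{K,X}}=o(|B_p|). \tag{3.2}
$$

(ii) The expansion

$$
\hat p(x)-p(x)=T+o_P(r_n) \tag{3.3}
$$

holds for some random variable $T$ with mean $B_p$ and variance $V_{p,1}\{1+o(1)\}+V_{p,2}$ if and only if $B_pB_{K,X}=o(r_n)$. In particular, it holds whenever $B_p=O(r_n)$.

(iii) If $p$ and $f_X$ are twice differentiable at $x$ and $\int u^2|K(u)|\,du<\infty$, then, with $\mu_{K,2}=\int u^2K(u)\,du$,

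$$
B_p=\Big\{\frac12p''(x)+\frac{p'(x)f_X'(x)}{f_X(x)}\Big\}\mu_{K,2}h^2+o(h^2).
$$

DZ assume that $h\to0$ and $nh^{2\nu\gamma+1/2}\to\infty$. Then $nh^{2\nu\gamma}\ge n^{1/(4\nu\gamma+1)}$ for large $n$, so (3.1) covers all their bandwidths. Part (iii) is their bias expansion, without their Hölder conditions.

Their Theorem 5.1 asserts (3.3) with no restriction on $B_pB_{K,X}$. The last step of their proof discards a term that is $o_P(1)$ times the leading term. As the leading term contains the bias, this justifies only a remainder $o_P(r_n+|B_p|)$. Part (i) implies that version, so their convergence rates are unaffected. The next example shows that the correction is needed.

**Example 3.1.** Take $\nu=2$, $x=0$, $f_X(y)=q(y)=e^{-|y|}/2$, $\phi_K(t)=(1-t^2)^3I_{[-1,1]}(t)$ and $h=n^{-1/10}$. Then $\phi_X(t)=(1+t^2)^{-1}$, $\phi_m(t)=(4+t^2)^{-1}$, $\beta=\kappa=2$ and $nh^{17/2}\to\infty$. Thus the hypotheses under which DZ state (3.3) hold.

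Substituting $v=ht$ and using monotone convergence, we find that $B_{K,X}\sim-ch$ and $B_{K,m}\sim-ch$, where

$$
c=\frac1{2\pi}\int\frac{1-\phi_K(v)}{v^2}\,dv\in(0,\infty).
$$

Hence $B_p\sim ch$ and $B_pB_{K,X}\sim-c^2n^{-1/5}$, whereas $r_n=n^{-1/4}$. By part (ii), (3.3) fails.

**Remark 3.1.** (Role of the decay in (1.1)). Bounding the quadratic remainder of the root by its modulus gives an error $O_P(n^{-1}h^{-(2\nu-1)\gamma-1})$. This bound is negligible relative to $r_n$ only if $nh^{2\nu\gamma+1}\to\infty$, which is more than DZ assume. The factor $(1+|s-t|)^{-2}$ in (1.1) captures cancellation between distant frequencies, and gains a factor $h^{1/2}$ at every order.

## A Proof of Theorem 3.1

Below, $n$ is large and $C$ denotes constants that depend on neither $n$ nor $k$. By (3.1), $1/h\le n$ and $r_n\to0$. For $g\in\{X,m\}$, define

$$
A_g(v)=h^{(\nu-1)\gamma}\frac{\phi_K(v)}{\phi_g(v/h)^{\nu-1}},\qquad
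L_g=\frac1{2\pi\nu}\int e^{-\mathrm{i}tx}\frac{\phi_K(ht)}{\phi_g(t)^{\nu-1}}\Delta_g(t)\,dt .
$$

The variable $L_g$ is centred. It is real, because replacing $t$ by $-t$ conjugates the integrand. By (Co1) and (Co2),

$$
|A_g|\le C\,I_{[-c_K,c_K]} . \tag{A.1}
$$

### A.1 Linearisation of the roots

In this subsection we fix $g$ and drop it from the notation. By (Co1), $|\psi(t)|\le C_0(1+|t|)^{-2}$ for some $C_0\ge1$. Put $D=4eC_0^2$.

**Lemma A.1.** Inequality (1.1) holds for $1\le k\le n$ and all $s,t\in\mathbb R$. Consequently, for every bounded measurable $w$ with compact support,

$$
E\Big|\int w(t)\Delta(t)^k\,dt\Big|^2\le2(Dk/n)^k\int|w|^2 . \tag{A.2}
$$

*Proof.* Let $t_1=\dots=t_k=s$ and $t_{k+1}=\dots=t_{2k}=-t$. The expectation in (1.1) is

$$
n^{-2k}\sum_{j_1,\dots,j_{2k}=1}^nE\prod_{a=1}^{2k}\big\{W_{j_a}e^{\mathrm{i}t_aS_{j_a}}-\psi(t_a)\big\}.
$$

A summand vanishes if some index occurs exactly once. Each remaining summand involves at most $k$ distinct indices, so there are at most $\binom nkk^{2k}\le(enk)^k$ of them.

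Multiply out the product in such a summand into $4^k$ terms. The groups are independent and $W_j\in\{0,1\}$, so each term has expectation $\pm\psi(u_1)\cdots\psi(u_b)$, where $b\le2k$ and $u_1+\dots+u_b=k(s-t)$. Since

$$
\prod_{a=1}^b(1+|u_a|)\ge1+\Big|\sum_{a=1}^bu_a\Big|\ge1+|s-t|,
$$

this expectation has modulus at most $C_0^{2k}(1+|s-t|)^{-2}$. Multiplying by $n^{-2k}(enk)^k4^k$ gives (1.1).

For (A.2), write the square as a double integral and apply (1.1). Then use $2|w(s)w(t)|\le|w(s)|^2+|w(t)|^2$ and $\int(1+|u|)^{-2}du=2$. □

**Proposition A.1.** Under (Co1), (Co2) and (3.1), $L_X$ and $L_m$ are $O_P(r_n)$, and

$$
\hat f_X(x)=f_X(x)+B_{K,X}+L_X+o_P(r_n),\qquad
\hat m(x)=m(x)+B_{K,m}+L_m+o_P(r_n).
$$

*Proof.* Put

$$
\ell=\lceil\log n\rceil,\qquad\lambda=\inf_{\mathcal B_n}|\psi|,\qquad\theta=\{D\ell/(n\lambda^2)\}^{1/2}.
$$

By (Co1), $\lambda\ge h^{\nu\gamma}/C$. Hence (3.1) gives $\theta\to0$ and $n^{1/2}\lambda\to\infty$.

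**Step 1: Identifying the root.** We first show that

$$
P(\mathcal E_n)\to1,\qquad\text{where }\ \mathcal E_n=\Big\{\sup_{\mathcal B_n}|\Delta|\le\lambda/3\Big\}. \tag{A.3}
$$

Take a grid in $\mathcal B_n$ of mesh at most $n^{-3}$, with at most $Cn^4$ points. By Markov's inequality and (1.1) with $s=t$ and $k=\ell$,

$$
P\{|\Delta(t)|>\lambda/4\}\le(4\theta)^{2\ell}\le n^{-5}.
$$

So $|\Delta|\le\lambda/4$ on the whole grid with probability tending to one.

The characteristic function $\psi_X$ of $S_1$ is differentiable at $0$, so $|1-\psi_X(t)|\le C|t|$. The usual truncation inequality then gives, for $y>0$,

$$
P(|S_1|>y)\le2E\Big\{1-\frac{\sin(2S_1/y)}{2S_1/y}\Big\}=\frac y2\int_{-2/y}^{2/y}\{1-\psi_X(t)\}\,dt\le\frac Cy .
$$

Thus $\max_j|S_j|\le n^2$ with probability tending to one. In that case, for all $|s-t|\le n^{-3}$,

$$
|\Delta(s)-\Delta(t)|\le2/n+2P(|S_1|>n^2)\le\lambda/12,
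$$

and (A.3) follows.

On $\mathcal E_n$ we have $|\Delta/\psi|\le1/3$ and $|\hat\psi|\ge2\lambda/3\ge n^{-1/2}$ throughout $\mathcal B_n$. With the principal power, $\phi\,(1+\Delta/\psi)^{1/\nu}$ is then a continuous $\nu$th root of $\hat\psi$ that is positive at $0$. Therefore

$$
\hat\phi=\phi\,(1+\Delta/\psi)^{1/\nu}=\phi\sum_{k\ge0}\binom{1/\nu}{k}(\Delta/\psi)^k\quad\text{on }\mathcal B_n. \tag{A.4}
$$

The binomial coefficients have modulus at most one, so the series converges uniformly.

**Step 2: Summing the series.** On $\mathcal E_n$, the estimator $\hat f_X(x)$ or $\hat m(x)$ equals $\sum_{k\ge0}\binom{1/\nu}{k}J_k$, where

$$
J_k=\frac1{2\pi}\int e^{-\mathrm{i}tx}\phi_K(ht)\phi(t)\{\Delta(t)/\psi(t)\}^k\,dt .
$$

The term $k=0$ is the deterministic part of the asserted expansion, and the term $k=1$ is $L_g$. Since $\phi$ is integrable, on $\mathcal E_n$ we have

$$
\sum_{k>\ell}|J_k|\le C3^{-\ell}\le C/n=o(r_n).
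$$

For $1\le k\le\ell$ we bound $J_k$ on the whole sample space. It has the form $\int w\Delta^k$ with $|w(t)|\le h^{-(\nu-1)\gamma}|A(ht)|\lambda^{1-k}$. By (A.1), $\int|w|^2\le Cnr_n^2\lambda^{2-2k}$, so (A.2) gives

$$
E|J_k|^2\le Ck\,r_n^2\,\theta^{2k-2}.
$$

Taking $k=1$ shows that $L_g=O_P(r_n)$. For the remaining terms,

$$
E\sum_{k=2}^\ell|J_k|\le Cr_n\sum_{k\ge2}k^{1/2}\theta^{k-1}=O(\theta r_n)=o(r_n).
$$

Markov's inequality and (A.3) complete the proof. □

### A.2 Proof of the theorem

**Step 1: The ratio.** By dominated convergence, $B_{K,X}\to0$ and $B_{K,m}\to0$. Hence $d_n=o(|B_p|)$ and

$$
q_h:=\frac{m(x)+B_{K,m}}{f_X(x)+B_{K,X}}\to q(x).
$$

Direct calculation gives $q(x)-q_h=B_p-d_n$. By Proposition A.1, $\hat f_X(x)\to f_X(x)>0$ in probability, and

$$
q_h-\frac{\hat m(x)}{\hat f_X(x)}=\frac{q_hL_X-L_m+o_P(r_n)}{\hat f_X(x)}=L_p+o_P(r_n),\qquad L_p:=\frac{q(x)L_X-L_m}{f_X(x)} .
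$$

Adding these two identities, we obtain

$$
\hat p(x)-p(x)=B_p-d_n+L_p+o_P(r_n). \tag{A.5}
$$

**Step 2: The variance.** Let $g,g'\in\{X,m\}$. Put $G=f_X^{*\nu}$ if $g=g'=X$, and $G=m^{*\nu}$ otherwise. Since $(Z_j^*)^2=Z_j^*$,

$$
nE\{\Delta_g(s)\overline{\Delta_{g'}(t)}\}=\phi_G(s-t)-\psi_g(s)\overline{\psi_{g'}(t)} .
$$

The last product contributes $O(1/n)=o(r_n^2)$ to $E(L_gL_{g'})$, because $\phi_g$ and $\phi_{g'}$ are integrable. Substituting $t=v/h$ and $s=v/h+u$ in the other term gives

$$
E(L_gL_{g'})=\frac{r_n^2}{(2\pi\nu)^2}\iint e^{-\mathrm{i}ux}\phi_G(u)A_g(v+hu)\overline{A_{g'}(v)}\,du\,dv+o(r_n^2).
$$

For fixed $u$, (Co1) and the mean value inequality show that $\phi_g(t+u)/\phi_g(t)\to1$ as $|t|\to\infty$. Hence $A_g(v+hu)-A_g(v)\to0$ at every continuity point $v\ne0$ of $\phi_K$. By (A.1), dominated convergence applies with the bound $C|\phi_G(u)|I_{[-c_K,c_K]}(v)$, and lets us replace $A_g(v+hu)$ by $A_g(v)$. Fourier inversion in $u$ then yields

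$$
E(L_gL_{g'})=\frac{r_n^2\,G(x)}{2\pi\nu^2}\int A_g\overline{A_{g'}}+o(r_n^2).
$$

These integrals are real, as $A_g(-v)=\overline{A_g(v)}$. Therefore $\operatorname{Var}(L_p)=V_p+o(r_n^2)$, where

$$
V_p=\frac{r_n^2}{2\pi\nu^2f_X^2(x)}\int\Big[m^{*\nu}(x)\,|q(x)A_X-A_m|^2+q^2(x)\{f_X^{*\nu}(x)-m^{*\nu}(x)\}|A_X|^2\Big].
$$

We have $V_p\ge0$ because $0\le m\le f_X$. Expanding the square shows that $V_p=V_{p,1}+V_{p,2}$, and both terms are $O(r_n^2)$ by (A.1).

**Step 3: Parts (i) and (ii).** Write $L_p=\sigma\xi$, where $\sigma\ge0$ and $\xi$ has mean zero and variance one. If $\sigma=0$, any such $\xi$ will do. Then $T_p=B_p+V_p^{1/2}\xi$ has the mean and variance required in (i), and

$$
E(T_p-B_p-L_p)^2=(V_p^{1/2}-\sigma)^2\le|V_p-\sigma^2|=o(r_n^2).
$$

Together with (A.5), this proves (i).

The condition in (ii) is equivalent to $d_n=o(r_n)$, so it is sufficient by (i). Conversely, suppose that (3.3) holds with $T$ as described. Then $R_n=(T_p-T)/r_n$ is centred and bounded in $L_2$, and $R_n-d_n/r_n\to0$ in probability. Since $R_n=O_P(1)$, the deterministic sequence $d_n/r_n$ is bounded. Thus $R_n-d_n/r_n$ is bounded in $L_2$, hence uniformly integrable, and its mean $-d_n/r_n$ tends to zero.

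**Step 4: Part (iii).** The kernel $K$ is bounded and even, and $\int u^2|K(u)|\,du<\infty$. So $K$ is integrable, $\int K=1$ and $\int uK(u)\,du=0$. Let

$$
H(y)=q(x)f_X(y)-m(y)=\{p(y)-p(x)\}f_X(y).
$$

This function is bounded, $H(x)=0$, and $H''(x)=p''(x)f_X(x)+2p'(x)f_X'(x)$. Consequently $\{H(x+y)-yH'(x)\}/y^2$ is bounded on $y\ne0$ and tends to $H''(x)/2$ as $y\to0$. By Fourier inversion and dominated convergence,

$$
f_X(x)B_p=\int K(u)\{H(x+hu)-huH'(x)\}\,du=\tfrac12H''(x)\mu_{K,2}h^2+o(h^2).
$$

Dividing by $f_X(x)$ proves (iii). □
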